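# A Square-Root Law for Poisson Communication in Distributed Gradient Descent with General Smooth Objectives and Bounded Block Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** How often must agents communicate if they run a gradient flow on copies of each other's states that are refreshed at independent Poisson events? We consider $n$ agents, $d$ variables, an objective whose partial gradients are $L$-Lipschitz in each block, and drift-free sample-and-hold channels whose rates depend only on the sender and are at least $\lambda$. We prove that, seen through the gradient, these channels act as a first-order low-pass filter, up to an error with mean-square gain $O(L(nd)^{1/4}/\lambda)$. This holds even in closed loop. Hence rates of order $L(nd)^{1/4}$, which is $L\sqrt n$ for bounded block size, drive the gradient to zero almost surely whenever the objective is bounded below, convex or not. For strongly convex objectives, a further factor $1/\varepsilon$ recovers a fraction $1-\varepsilon$ of the nominal exponential rate, whatever the condition number. The order $L\sqrt n$ is necessary, whereas synchronous periodic communication can require order $Ln$.

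## I. Introduction

In analog and event-driven computing systems, local computation runs continuously and messages are the expensive resource. Weber, Strachan and Ebenbauer [1] model this situation by stochastic differential equations (SDEs) with Poisson jumps. Each agent follows its partial gradient, evaluated at local copies of the other states, and each copy is refreshed by its own Poisson clock. For positive definite quadratic objectives they prove mean-square stability (practical stability if the copies drift) and nearly nominal convergence at sufficiently high rates. Their sufficient rates involve the inverse Hessian, and they point out that agents cannot evaluate them locally. Their simulations also converge at lower rates. This leaves open how much communication is really needed, and what happens for objectives that are not quadratic.

Existing tools for nonlinear problems bound the norm of the error caused by stale information. The continuous-time argument of Sun, Hannah and Yin [2] tolerates delays up to the reciprocal of the global Lipschitz constant of the gradient. That constant can be $n$ times the block constant $L$. The bounds of Cheung, Cole and Tao for asynchronous coordinate descent [3] are tight for adversarial schedules [4]. For dense coupling they also correspond to information of age about $1/(nL)$. Small-gain theorems for Poisson transmissions [5] likewise work with the norm of the network-induced error. Local rate conditions are known for pairwise gossip [6], which is a different update mechanism.

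One may hope for more, because the errors of $n$ independent channels should partly cancel and leave a total of order $\sqrt n$. For linear systems such cancellation is visible in second moments, as in the theory of fading channels [7]. It is also known that geometrically distributed staleness resembles momentum, in expectation [8] or in a diffusion approximation [9]. For a nonlinear objective the obstacle is feedback. The trajectory depends on all clocks, so the curvature that multiplies the channel errors is correlated with them and might align them. We show that it cannot do so for many receivers at once.

We treat drift-free channels with sender-dependent rates and make three contributions.

*Channel theorem for general signals.* For every block-smooth objective and every continuous, locally bounded, adapted input, the channels equal a deterministic first-order filter plus an error of small mean-square gain (Theorem 1). The input may come from any algorithm. The proof uses the PAC-Bayesian method with Gaussian perturbations [10] in its martingale form [11].

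*Communication rates without convexity.* For bounded block size and objectives bounded below, rates of order $L\sqrt n$ guarantee asymptotic stationarity. Under strong convexity they preserve any fixed fraction of the nominal rate, also with local convex constraints (Theorem 2, Corollary 1). If each agent is coupled to at most $\Delta$ agents, order $L\sqrt{\Delta(1+\ln\Delta)}$ suffices, independently of $n$. For convex objectives, order $Ln^{3/4}$ suffices for blocks of any size.

*Optimality.* For scalar agents the order $L\sqrt n$ cannot be lowered. Order $Ln$ can be necessary if communication is synchronous and periodic, or if the links of one sender have different rates (Proposition 1).

To our knowledge, these are the first sufficient rates sublinear in $n$ for this flow with general densely coupled smooth objectives.

## II. Preliminaries

We first fix the network, the class of objectives and two probabilistic inequalities. Norms are Euclidean, and $C$ denotes absolute constants that may change from line to line.

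### A. Graph-Theoretic Notation

Agent $i\in\{1,\dots,n\}$ owns a block $x_i\in\mathbb R^{d_i}$ of $x\in\mathbb R^d$. We identify a vector in $\mathbb R^{d_i}$ with its extension by zero to $\mathbb R^d$. The agents form an undirected graph, possibly complete, and $\mathcal N_i$ consists of $i$ and its neighbours. We put
$$m=\max_i d_i,\qquad \Delta=\max_i|\mathcal N_i|,\qquad \ell=1+\ln\Delta,\qquad \bar d_i=\sum_{j\in\mathcal N_i}d_j .$$

### B. Objectives

**Definition 1 (Block smoothness).** A function $f\in C^1(\mathbb R^d)$ is *$L$-block-smooth* if $\nabla_if$ depends only on the blocks in $\mathcal N_i$, and
$$\|\nabla_if(p+h)-\nabla_if(p)\|\le L\|h\|\qquad\text{for all } i,j,\ p\in\mathbb R^d,\ h\in\mathbb R^{d_j}.\tag{1}$$

The gradient of such a function is $nL$-Lipschitz. For convex $f$, let $D(p,p')=f(p)-f(p')-\langle\nabla f(p'),p-p'\rangle$. A gradient step in block $i$ on the nonnegative function $D(\cdot,p')$ gives
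$$\|\nabla_if(p)-\nabla_if(p')\|^2\le 2L\,D(p,p').\tag{2}$$
This uses (1) only for $j=i$, and it implies the other cases. For convex functions, (1) is therefore the usual assumption of coordinate descent [12].

### C. Poisson Jump-driven SDEs

For $j\in\mathcal N_i$, let $N_{ji}$ be independent Poisson processes with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. The rate of $N_{ji}$ is $\lambda_j\ge\lambda>0$. The processes $N_{ii}$ are adjoined only for the proofs. Integrands are evaluated at left limits, and we write
$$d\tilde N_{ji}=dN_{ji}-\lambda_j\,dt,\qquad d\nu_{ji}=dN_{ji}+\lambda_j\,dt,\qquad \psi(u)=\min\{u^2,|u|\}.$$
For bounded predictable scalar processes $k_{ji}$,
$$\mathbb E\Big[\exp\sum_{i,j}\int_{t_0}^{t_1}\big(k_{ji}\,d\tilde N_{ji}-\psi(k_{ji})\,d\nu_{ji}\big)\,\Big|\,\mathcal F_{t_0}\Big]\le1 .\tag{3}$$
Indeed, by the Itô rule the exponential is a supermartingale, because $e^{k-\psi(k)}\le1+k+\psi(k)$ for all real $k$.

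We also use the Donsker–Varadhan inequality for Gaussian measures, which follows from Jensen's inequality. If $\eta$ is standard Gaussian and $F(\theta+\sigma\eta)$ is integrable, then
$$\ln\mathbb E_\eta e^{F(b+\sigma\eta)}\ge\mathbb E_\eta F(\theta+\sigma\eta)-\frac{\|\theta-b\|^2}{2\sigma^2}.\tag{4}$$

## III. Main Results

We first study the channels on their own and then close the loop with the gradient flow. The network enters only through the number
$$K=\min\Big\{(nd)^{1/4},\ m^{1/4}\sqrt{\Delta\ell}\Big\}.\tag{5}$$
If $f$ is convex, $n^{3/4}$ may be included in this minimum. In all cases $K^2\ge\Delta$. For scalar agents on the complete graph, $K=\sqrt n$.

### A. Channel Dynamics Model

Call a signal $x(t)\in\mathbb R^d$ *admissible* if it is continuous, adapted, and bounded by a deterministic constant on each bounded time interval. All initial values are deterministic.

**Definition 2 (Channels and filter).** For $j\in\mathcal N_i\setminus\{i\}$, agent $i$ holds a copy $z_{ji}$ of $x_j$ that obeys the sample-and-hold equation of [1],
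$$dz_{ji}=(x_j-z_{ji})\,dN_{ji}.\tag{6}$$
The view $z^i\in\mathbb R^d$ of agent $i$ consists of $x_i$ and these copies. Its other blocks are irrelevant. The *filtered signal* $y$ and the *gradient error* $\xi$ are given by
$$\dot y_j=\lambda_j(x_j-y_j),\quad y(0)=x(0),\qquad \xi_i=\nabla_if(y)-\nabla_if(z^i).\tag{7}$$
The initial mismatch is $E_0=\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\|z_{ji}(0)-x_j(0)\|^2$.

No agent computes $y$. The next theorem says that all agents nevertheless behave almost as if they observed it.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every $L$-block-smooth $f$, every admissible signal $x$, all $\beta\in[0,\lambda/8]$ and all $T>0$,*
$$\int_0^Te^{\beta t}\,\mathbb E\|\xi\|^2dt\le\Big(\frac{C_0LK}{\lambda}\Big)^2\Big(\int_0^Te^{\beta t}\,\mathbb E\|\dot y\|^2dt+\lambda E_0\Big).\tag{8}$$

The triangle inequality would give $\Delta$ in place of $K$. The improvement holds even if $x$ is steered by an adversary who sees every past event.

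The idea is as follows. The channel errors are martingale integrals, so they cancel at any point that is fixed in advance. To defeat this cancellation at many receivers, $y(t)$ must carry information about the clocks of each of them. Block smoothness allows us to blur $y(t)$ with Gaussian noise at little cost, and the blurred point cannot carry that much information.

### B. Distributed Gradient Descent

**Definition 3 (Distributed gradient flow).** The distributed gradient flow consists of (6) and
$$\dot x_i=-\nabla_if(z^i),\qquad i=1,\dots,n.\tag{9}$$

For quadratic $f$ this is the drift-free system of [1]. Events only copy existing values, so Gronwall's inequality for the largest norm of a state or copy shows that $x$ is admissible. With $\Lambda=\operatorname{diag}(\lambda_jI_{d_j})$, equations (7) and (9) give the pathwise identity
$$\Lambda^{-1}\ddot y+\dot y+\nabla f(y)=\xi.\tag{10}$$
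This is a heavy ball with friction [13], driven by $\xi$. By Theorem 1, the friction dominates once $\lambda$ exceeds a multiple of $LK$.

**Theorem 2.** *There is an absolute constant $C_1$ such that the following holds for (6), (9) and every $L$-block-smooth $f$.*

*(a) If $f$ is bounded below and $\lambda\ge C_1LK$, then*
$$\mathbb E\int_0^\infty\|\dot y\|^2dt\le2\big(f(x(0))-\inf f\big)+\lambda E_0 .$$
*Moreover, almost surely $\nabla f(x(t))\to0$ and $z_{ji}(t)-x_j(t)\to0$ on every channel.*

*(b) If $f$ is $\mu$-strongly convex with minimiser $x^\ast$, $\varepsilon\in(0,1)$ and $\lambda\ge C_1LK/\varepsilon$, then for all $t\ge0$*
$$\mathbb E\|x(t)-x^\ast\|^2\le e^{-2(1-\varepsilon)\mu t}\Big(\|x(0)-x^\ast\|^2+\frac\varepsilon\mu\big(f(x(0))-f(x^\ast)+\lambda E_0\big)\Big).$$

The corresponding exponent of the centralised flow is $2\mu$. Neither rate condition involves $\mu$.

**Remark 1.** The conditions can be met locally. Each sender may choose any rate above the threshold, regardless of what the others choose. Alternatively, suppose that the hardware fixes $\lambda$ and that $f$ is convex with block constants $L_i$. Agent $i$ can then multiply its gradient by a gain $k_i\le\lambda/(C_1KL_i)$. By (2), the substitution $x_i=\sqrt{k_i}\,x_i'$ reduces this system to part (a). Besides $\lambda$, an agent needs only its own curvature bound and the size parameters in (5).

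Local constraints require no additional communication.

**Corollary 1.** *Let $\mathcal X=\prod_i\mathcal X_i$ with closed convex sets $\mathcal X_i\subset\mathbb R^{d_i}$, and let $x(0)\in\mathcal X$. Project the right-hand side of (9) onto the tangent cone of $\mathcal X_i$ at $x_i$. Then Theorem 2(b) holds with $x^\ast$ the minimiser of $f$ over $\mathcal X$.*

All proofs are in the appendix.

## IV. A Worst-Case Example

One example shows that neither the rate nor the structure of the channels can be relaxed freely. Take $n$ scalar agents on the complete graph and
$$f(x)=\tfrac12x^\top Qx,\qquad Q=\tfrac12(I+\mathbf 1\mathbf 1^\top).$$
Then $L=1$, $\mu=1/2$ and $K=\sqrt n$.

**Proposition 1.** *For this objective the following hold.*

*(a) Let all rates equal $\lambda\le\sqrt n/7-2$. If $x(0)\ne0$ and $E_0=0$, then $\int_0^\infty\mathbb E\|\dot y\|^2dt=\int_0^\infty\mathbb E\|x\|^2dt=\infty$.*

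*(b) If instead all copies are refreshed simultaneously with period $1/\lambda$, and $\lambda<(n-3)/4$, then some solution grows exponentially.*

*(c) Let $n$ be even and split the agents into two halves. Give the Poisson channels rate $\lambda$ within a half and $2\lambda$ between the halves. If $\lambda\le n/24-1$, then the mean of some solution grows exponentially.*

By Theorem 2 and part (a), the worst-case critical rate for bounded block size is $\Theta(L\sqrt n)$. Up to a constant, general smooth objectives thus need no more communication than quadratics. Disjoint copies of the example show that order $L\sqrt\Delta$ is necessary for graphs with neighbourhoods of size $\Delta$.

Part (b) shows that independent random timing can save a factor of order $\sqrt n$ in messages over synchronous sampling. Part (c) shows that, for large $n$, raising the rates of some links can destabilise a stable network.

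## V. Discussion, Conclusion & Outlook

Independent Poisson channels replace the transmitted state by a common filtered state, with an error that obeys a square-root law even inside a nonlinear feedback loop. For the gradient flow, the filter only adds inertia, which is harmless at any curvature. The error alone sets the communication requirement. Since Theorem 1 does not refer to the algorithm, it can also serve as the channel estimate in small-gain arguments for other flows.

The constants have not been optimised, so the results describe scaling and do not give tuned rates for small networks. We do not know whether the dependence on the block size or the factor $\sqrt\ell$ in (5) is necessary. Drifting channels, which [1] also considers, and transmission delays are not covered.

## Appendix A: Lemmata

In Theorem 1 the signal is not tied to $f$, so time and $f$ can be rescaled separately. In the lemmata and in the proof of that theorem we therefore take $L=\lambda=1$. For a given receiver $i$, sums over $j$ run over $\mathcal N_i$.

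The first lemma replaces the norm of a gradient difference by a function with second-order control. The construction is in the spirit of [14].

**Lemma 1 (Smooth surrogate).** *Fix $i$, $R>0$ and $c\in\mathbb R^{d_i}$. There is a $C^1$ function $\Theta_c$, depending only on the blocks in $\mathcal N_i$ and with $\nabla\Theta_c(p)$ continuous in $(p,c)$, such that:*

1. *$\|\nabla_if(p)-c\|-\frac32R\le\Theta_c(p)\le\|\nabla_if(p)-c\|$.*
2. *$\|\nabla_j\Theta_c\|\le1$, and for $h\in\mathbb R^{d_j}$,*
$$\Theta_c(p+h)\le\Theta_c(p)+\langle\nabla_j\Theta_c(p),h\rangle+2R\,\psi(\|h\|/R).$$

*Consequently, for a standard Gaussian vector $\eta\in\mathbb R^d$ and $\sigma>0$,*
$$\mathbb E_\eta\|\nabla_if(p+\sigma\eta)-\nabla_if(p)\|\le4\sigma\sqrt{\bar d_i}.\tag{11}$$

Put $w=x-y$ and $v=\dot y=\Lambda w$. For $j\in\mathcal N_i$, including $j=i$, let $\hat z_{ji}$ solve (6) with $\hat z_{ji}(0)=x_j(0)$. Define
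$$r^i_j=\hat z_{ji}-y_j,\qquad g^i_j=x_j-\hat z_{ji}=w_j-r^i_j,$$
and let the other blocks of $r^i$ be zero. Between events $\dot r^i_j=-v_j$, and at an event $r^i_j$ is reset to $w_j$. Equivalently,
$$dr^i_j=-\lambda_jr^i_j\,dt+g^i_j\,d\tilde N_{ji},\qquad r^i(0)=0.\tag{12}$$
Finally, let
$$U_i(t)=\int_0^te^{-(t-s)/4}\sum_{j\in\mathcal N_i}\|v_j\|^2ds,\qquad U(t)=\int_0^te^{-(t-s)/4}\|v\|^2ds .$$
Then $U_i\le U$ and $\sum_iU_i\le\Delta U$.

The second lemma bounds the errors of each receiver pathwise in terms of $U_i$, apart from an exceptional part that enters only linearly.

**Lemma 2 (Common scale).** *For each $i$ and $t$,*
$$\mathbb E\|r^i(t)\|^2+\tfrac1{16}\,\mathbb E\sum_j\int_0^te^{-(t-s)/4}\|g^i_j\|^2d\nu_{ji}\le6\,\mathbb EU_i(t).\tag{13}$$
*There is also a random variable $W_i\ge0$ with $\mathbb EW_i^2\le C\,\mathbb EU_i(t)$ such that, simultaneously for all $a>0$,*
$$\sum_j\int_0^te^{-(t-s)/4}\psi(a\|g^i_j\|)\,d\nu_{ji}\le96\,a^2U_i(t)+16\,aW_i .\tag{14}$$

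For the third lemma, let $\rho^i$ have the blocks $\rho^i_j(s)=\int_0^sh^i_j\,d\tilde N_{ji}$ for $j\in\mathcal N_i$ and zero otherwise, where $h^i_j\in\mathbb R^{d_j}$ is bounded and predictable. Fix $t_0<t_1$ and set
$$\delta_i(p)=\|\nabla_if(p+\rho^i(t_1))-\nabla_if(p+\rho^i(t_0))\|,$$
$$A_i=\sum_j\int_{t_0}^{t_1}\|h^i_j\|^2d\nu_{ji},\qquad S_i(a)=\sum_j\int_{t_0}^{t_1}\psi(a\|h^i_j\|)\,d\nu_{ji}.$$

**Lemma 3 (Increments at anticipating points).** *Fix $\kappa>0$, a partition $\mathcal P$ of the agents, and an $\mathcal F_{t_0}$-measurable vector $b$. Let $R_P\in2^{\mathbb Z}$ for $P\in\mathcal P$, $B_i\ge0$, and $\theta_R\in\mathbb R^d$ for $R\in2^{\mathbb Z}$ be random variables, which may depend on the past and the future. Write $R_i=R_P$ for $i\in P$. Suppose that*
$$S_i(a)\le a^2R_i^2+aB_i\qquad\text{for all } i \text{ and all } a\ge0.\tag{15}$$
*Then*
$$\mathbb E\sum_i\delta_i(\theta_{R_i})^2\le C\,\mathbb E\Big[\sum_i\Big(\big(1+\tfrac{\bar d_i}\kappa\big)R_i^2+B_i^2+A_i\Big)+\ell\sum_PR_P^2+\kappa\sum_R\|\theta_R-b\|^2\Big].$$

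## Appendix B: Proofs

### Proof of Lemma 1

For $q$ in the unit ball of $\mathbb R^{d_i}$, let
$$G(p,q)=\frac{f(p+Rq)-f(p)}R-\langle c,q\rangle-R\|q\|^2,\qquad\Theta_c(p)=\max_{\|q\|\le1}G(p,q).$$
The difference quotient equals $\int_0^1\langle\nabla_if(p+uRq),q\rangle\,du$. It therefore depends only on the blocks in $\mathcal N_i$, and it differs from $\langle\nabla_if(p),q\rangle$ by at most $R\|q\|^2/2$. This proves item 1.

The function $G(p,\cdot)$ is $R$-strongly concave, so its maximiser $q^\ast$ is unique and continuous in $(p,c)$. By Danskin's theorem, $\nabla\Theta_c(p)=\nabla_pG(p,q^\ast)$. The partial gradient of $G$ with respect to $p_j$ is $(\nabla_jf(p+Rq)-\nabla_jf(p))/R$. It has norm at most $1$, is $1$-Lipschitz in $q$, and is $(2/R)$-Lipschitz in $p_j$. Hence
$$G(p+h,q)\le\Theta_c(p)-\tfrac R2\|q-q^\ast\|^2+\langle\nabla_j\Theta_c(p),h\rangle+\|q-q^\ast\|\|h\|+\tfrac1R\|h\|^2 .$$
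Maximising over $q$ bounds the Taylor remainder of $\Theta_c$ by $3\|h\|^2/(2R)$. The remainder is also at most $2\|h\|$. This proves item 2.

For (11), take $c=\nabla_if(p)$ and add the independent blocks of $\sigma\eta$ one at a time. Item 2 gives $\mathbb E_\eta\Theta_c(p+\sigma\eta)\le2\sigma^2\bar d_i/R$. Now use item 1 with $R=\sigma\sqrt{\bar d_i}$. ∎

### Proof of Lemma 2

We omit the index $i$ on $r$, $g$ and $\nu$.

*(Step 1) A drift inequality.* For $\sigma>0$, let $\varphi_\sigma(u)=\min\{\|u\|^2/\sigma^2,1\}$ and
$$\Phi_\sigma(t)=\sum_j\int_0^te^{-(t-s)/4}\varphi_\sigma(g_j)\,d\nu_j,\qquad Y_\sigma=\sum_j\varphi_\sigma(r_j)+\frac{\Phi_\sigma}{16}-\frac{6U_i}{\sigma^2}.$$
Write $p_j=\varphi_\sigma(r_j)$ and $q_j=\varphi_\sigma(w_j)$. Then
$$\varphi_\sigma(g_j)\le2p_j+2q_j,\qquad\lambda_jq_j\le\frac{\|v_j\|^2}{\sigma^2},\qquad\dot p_j\le\frac{p_j}4+\frac{4\|v_j\|^2}{\sigma^2},\tag{16}$$
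where the last inequality holds almost everywhere between events. Since $\lambda_j\ge1$, between events we obtain
$$\dot Y_\sigma\le-\tfrac14Y_\sigma+\sum_j\lambda_j\big(\tfrac58p_j-\tfrac{15}8q_j\big).$$
An event from sender $j$ changes $Y_\sigma$ by $q_j-p_j+\varphi_\sigma(g_j)/16$, which is at most $J_j:=\frac98q_j-\frac78p_j$. Since $J_j+\frac14|J_j|\le\frac{45}{32}q_j-\frac{21}{32}p_j$,
$$\dot Y_\sigma+\sum_j\lambda_j\big(J_j+\tfrac14|J_j|\big)\le-\tfrac14Y_\sigma,\qquad Y_\sigma(0)=0.\tag{17}$$
The inequalities (16), with $\sigma=1$, also hold for $\|\cdot\|^2$ in place of $\varphi_\sigma$. For that choice (17) gives $\mathbb EY\le0$, which is (13).

*(Step 2) Fourth moments.* Taylor's formula and Young's inequality give, for real $u$ and $J$,
$$(u+J)_+^4-u_+^4\le4u_+^3\big(J+\tfrac14|J|\big)+CJ^4 .$$
By the Itô rule and (17),
$$\tfrac d{dt}\mathbb E(Y_\sigma)_+^4\le-\mathbb E(Y_\sigma)_+^4+C\sum_j\lambda_j\mathbb E(p_j^4+q_j^4).$$
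Let $I=\int_0^\infty\sigma\,(Y_\sigma(t))_+^4\,d\sigma$. Since $\int_0^\infty\sigma\varphi_\sigma(u)^4d\sigma=\frac23\|u\|^2$,
$$\mathbb EI\le C\int_0^te^{-(t-s)}\sum_j\lambda_j\mathbb E\big(\|r_j\|^2+\|w_j\|^2\big)ds\le C\,\mathbb EU_i(t).$$
The last step uses $r_j=w_j-g_j$, the bound $\lambda_j\|w_j\|^2\le\|v_j\|^2$, and (13).

*(Step 3) Integration over scales.* Let $H^2$ be the random variable whose expectation is the left-hand side of (13). Then $Y_\sigma(t)\le H^2/\sigma^2$. Define $W_i=\int_0^\infty(Y_\sigma(t))_+\,d\sigma$. Splitting at $\sigma=H$ and using Hölder's inequality,
$$W_i\le H+I^{1/4}\Big(\int_0^H\sigma^{-1/3}d\sigma\Big)^{3/4}\le2H+\sqrt I .$$
Hence $\mathbb EW_i^2\le C\,\mathbb EU_i(t)$. Finally,
$$\psi(a\|u\|)\le a\int_{1/a}^\infty\varphi_\sigma(u)\,d\sigma\qquad\text{and}\qquad\Phi_\sigma\le16(Y_\sigma)_++\frac{96U_i}{\sigma^2}.$$
Together these give (14). ∎

### Proof of Lemma 3

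Fix a deterministic $R\in2^{\mathbb Z}$ and put $\sigma=R/\sqrt\kappa$. Define
$$\Gamma_i(s)=\sum_j\|\rho^i_j(s)-\rho^i_j(t_0)\|,\qquad\tau_i=t_1\wedge\inf\{s\ge t_0:\Gamma_i(s)>R\}.$$
For $p\in\mathbb R^d$, take $\Theta_c$ from Lemma 1 with $c=\nabla_if(p+\rho^i(\tau_i))$, and set
$$X_i(p)=\sum_j\int_{(\tau_i,t_1]}\big\langle\nabla_j\Theta_c(p+\rho^i(s^-)),h^i_j\big\rangle\,d\tilde N_{ji}.$$
The integrands are predictable and bounded by $\|h^i_j\|$. These are pathwise Stieltjes integrals, so $X_i$ is jointly measurable and, on each path, bounded in $p$. Put $\bar X_i=\mathbb E_\eta X_i(\theta_R+\sigma\eta)$, where $\eta$ is an independent standard Gaussian vector.

*(Step 1) Reduction to $\bar X_i$.* Suppose that $R_i=R$. Then (15) gives $S_i(1/R)\le1+B_i/R$. In particular, no jump of $\rho^i$ in $(t_0,t_1]$ exceeds $R+B_i$, so $\Gamma_i(\tau_i)\le2R+B_i$.

By Lemma 1, $\Theta_c(p+\rho^i(\tau_i))\le0$. The chain rule and item 2 of that lemma give
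$$\Theta_c(p+\rho^i(t_1))\le X_i(p)+2R\,S_i(1/R).$$
Using item 1 after time $\tau_i$ and (1) up to that time, we obtain $\delta_i(p)\le X_i(p)+6R+3B_i$ for every $p$. Average over $p=\theta_R+\sigma\eta$ and apply (11) twice:
$$\delta_i(\theta_R)\le(\bar X_i-B_i)_++6R+4B_i+8R\sqrt{\bar d_i/\kappa}.\tag{18}$$

*(Step 2) A mixture of supermartingales.* Let $a\sim N(0,R^{-2})$ and $\alpha=1/(2\Delta)$. Define
$$Z_i(p)=\mathbb E_a\exp\Big(aX_i(p)-\sum_j\int_{(\tau_i,t_1]}\psi(a\|h^i_j\|)\,d\nu_{ji}\Big),$$
$$Z=\mathbb E_\eta\prod_{P\in\mathcal P}\Big(1-\alpha+\alpha\prod_{i\in P}Z_i(b+\sigma\eta)\Big).$$
Expanding the products writes $Z$ as a probability mixture of exponentials, each dominated by one of the form (3). Since $b$ is $\mathcal F_{t_0}$-measurable, $\mathbb EZ\le1$.

*(Step 3) A pathwise lower bound.* Suppose that $R_i=R$. Apply (4) to the variable $a$, shifting its mean to $u\ge0$. With (15), this gives
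$$\ln Z_i(p)\ge u\big(X_i(p)-B_i\big)-\tfrac32u^2R^2-1-B_i/R .$$
Maximising over $u$ yields
$$\ln Z_i(p)\ge\frac{(X_i(p)-B_i)_+^2}{6R^2}-1-\frac{B_i}R .$$

For a cell with $R_P=R$, we bound its factor in $Z$ below by $\alpha\prod_{i\in P}Z_i$. Any other factor equals $1$ if $\tau_i=t_1$ for all $i\in P$, and is always at least $1-\alpha\ge e^{-1/\Delta}$. Now apply (4) to move the mean from $b$ to $\theta_R$, and then Jensen's inequality:
$$\sum_{i:R_i=R}\frac{(\bar X_i-B_i)_+^2}6\le R^2\ln Z+\sum_{i:R_i=R}(R^2+RB_i)+\ln(2\Delta)\sum_{P:R_P=R}R^2+\frac{R^2}\Delta\#\{i:\tau_i<t_1\}+\frac\kappa2\|\theta_R-b\|^2 .$$

*(Step 4) Summation over scales.* Bound $\ln Z$ by $Z-1$ and take expectations, which removes the first term. All remaining terms are nonnegative, so we may sum over $R\in2^{\mathbb Z}$.

Let $\Gamma_i^\ast=\sup_{[t_0,t_1]}\Gamma_i$. The event $\tau_i<t_1$ implies $R<\Gamma_i^\ast$, and $\sum_{R<\Gamma_i^\ast}R^2\le\frac43(\Gamma_i^\ast)^2$. The Cauchy–Schwarz and Doob inequalities give $\mathbb E(\Gamma_i^\ast)^2\le2\Delta\,\mathbb EA_i$. The fourth term therefore contributes at most $C\sum_i\mathbb EA_i$ in total. Together with (18), this proves the lemma. ∎

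### Proof of Theorem 1

*(Step 1) Reduction.* It suffices to prove, for each $t$,
$$\mathbb E\sum_i\|\nabla_if(y(t)+r^i(t))-\nabla_if(y(t))\|^2\le CK^2\,\mathbb EU(t).\tag{19}$$
Indeed, $z^i$ differs from $y+r^i$ by $w_i-r^i_i$ in block $i$. In a block $j\in\mathcal N_i\setminus\{i\}$, it differs by $(z_{ji}(0)-x_j(0))\mathbf 1\{N_{ji}(t)=0\}$. By (1), (13), (19) and $\Delta\le K^2$,
$$\mathbb E\|\xi(t)\|^2\le CK^2\big(\mathbb EU(t)+\mathbb E\|v(t)\|^2+e^{-t}E_0\big).$$
For $\beta\le1/8$ we have $\int_0^Te^{\beta t}U\,dt\le8\int_0^Te^{\beta t}\|v\|^2dt$, and (8) follows.

*(Step 2) Time windows.* Fix $t$, and write $U=U(t)$, $U_i=U_i(t)$ and $\theta=y(t)$. For $s\le t$ choose $h^i_j(s)=e^{-\lambda_j(t-s)}g^i_j(s^-)$. Then $\rho^i(0)=0$, and $\rho^i(t)=r^i(t)$ by (12).

For an integer $0\le k<t$, consider the window with $t_0=(t-k-1)_+$ and $t_1=t-k$, and put $b=y(t_0)$. On this window $\|h^i_j\|\le e^{-k}\|g^i_j\|$. Lemma 2 therefore gives
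$$\mathbb EA_i\le Ce^{-7k/4}\,\mathbb EU_i,\qquad S_i(a)\le Ca^2e^{-7k/4}U+Cae^{-3k/4}W_i .\tag{20}$$
Since $\theta-b=\int_{t_0}^tv\,ds$, the Cauchy–Schwarz inequality gives
$$\|\theta-b\|^2\le Ce^{k/4}U,\qquad\sum_{j\in\mathcal N_i}\|\theta_j-b_j\|^2\le Ce^{k/4}U_i .\tag{21}$$

The norm in (19) is at most the sum of $\delta_i(\theta)$ over the windows. By Minkowski's inequality, (19) follows if each window satisfies
$$\mathbb E\sum_i\delta_i(\theta)^2\le CK^2(1+k)e^{-3k/4}\,\mathbb EU.\tag{22}$$
Steps 3 and 4 prove (22) for the two entries of (5). In both we round scales up to powers of two. To avoid zero scales, we first add a small constant and let it tend to zero at the end.

*(Step 3) The value $K^2=\sqrt{nd}$.* Apply Lemma 3 with a single cell. By (20), condition (15) holds with $B_i=Ce^{-3k/4}W_i$ and with the common scale obtained by rounding up $Ce^{-7k/8}\sqrt U$. Set $\theta_R=\theta$ at this scale and $\theta_R=b$ at all others. Lemma 3 yields
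$$\mathbb E\sum_i\delta_i(\theta)^2\le C\Big(ne^{-3k/2}+\frac{nd}\kappa e^{-7k/4}+\kappa e^{k/4}\Big)\mathbb EU .$$
The choice $\kappa=\sqrt{nd}\,e^{-k}$ gives (22).

*(Step 4) The value $K^2=\sqrt m\,\Delta\ell$.* Use singleton cells and $B_i=0$. Obtain $R_i$ by rounding up
$$\sqrt{A_i}+e^{-k}\Big(\sum_{j\in\mathcal N_i}\|\theta_j-b_j\|^2\Big)^{1/2}.$$
Condition (15) holds because $\psi(u)\le u^2$. By (20) and (21), $\mathbb E\sum_iR_i^2\le C\Delta e^{-7k/4}\,\mathbb EU$.

Let block $j$ of $\theta_R$ equal $\theta_j$ if $R/\Delta<\|\theta_j-b_j\|\le e^kR$, and $b_j$ otherwise. Each block meets this condition for at most $C(\ell+k)$ scales, so
$$\sum_R\|\theta_R-b\|^2\le C(\ell+k)e^{k/4}U .$$
For $j\in\mathcal N_i$ we have $\|\theta_j-b_j\|\le e^kR_i$. Thus $\theta_{R_i}$ and $\theta$ differ by at most $R_i/\Delta$ in each such block, and $\delta_i(\theta)\le\delta_i(\theta_{R_i})+2R_i$. Since $\bar d_i\le\Delta m$, Lemma 3 yields
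$$\mathbb E\sum_i\delta_i(\theta)^2\le C\Big(\big(\ell+\tfrac{\Delta m}\kappa\big)\Delta e^{-7k/4}+\kappa(\ell+k)e^{k/4}\Big)\mathbb EU .$$
The choice $\kappa=\Delta\sqrt m\,e^{-k}$ gives (22).

*(Step 5) The value $K^2=n^{3/2}$ for convex $f$.* Here we prove (19) directly. Put $\gamma^i=\nabla f(\theta+r^i(t))-\nabla f(\theta)$. Adding (2) to its version with the two points exchanged shows that the $i$-th term of (19) is at most $\langle\gamma^i,r^i(t)\rangle$.

Let $\chi=\rho^i(t_1)-\rho^i(t_0)$ be the contribution of window $k$ to $r^i(t)$. For any $p$ and any real $u$, the inequality $D(b+u\chi,p)\ge0$ is equivalent to
$$u\langle\nabla f(p)-\nabla f(b),\chi\rangle\le D(b+u\chi,b)+D(b,p).\tag{23}$$
Each jump of $\rho^i$ affects one block, and $b$ is $\mathcal F_{t_0}$-measurable. The Itô rule and (1) therefore give $\mathbb ED(b+u\chi,b)\le u^2\,\mathbb EA_i$. Also, $D(b,p)\le\frac n2\|b-p\|^2$.

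For $u>0$, add (23) at $(\theta+r^i(t),u)$ and at $(\theta,-u)$. By (13), (20) and (21),
$$\mathbb E\langle\gamma^i,\chi\rangle\le C\big(ue^{-7k/4}+nu^{-1}e^{k/4}\big)\mathbb EU .$$
Take $u=\sqrt n\,e^k$ and sum over $k$ and $i$. ∎

### Proof of Theorem 2

Take $C_1=\max\{16,4C_0\}$. We return to general $L$ and $\lambda$, and write (10) as
$$\dot w=-\nabla f(y)-v+\xi .\tag{24}$$

*(Step 1) Energy.* The function $H=f(y)-\inf f+\frac12\langle v,w\rangle$ is nonnegative and satisfies
$$\dot H=-\|v\|^2+\langle v,\xi\rangle\le-\tfrac34\|v\|^2+\|\xi\|^2 .\tag{25}$$
Integrate and use (8) with $\beta=0$ and $(C_0LK/\lambda)^2\le1/4$. Since $w(0)=0$, this gives the integral bound in (a).

*(Step 2) Almost sure limits.* By Step 1, (8) and (13), the processes $v$, $w$, $\xi$ and $r^i$ all have finite expected squared integrals over $[0,\infty)$. In particular, they are almost surely square integrable.

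Let $\varphi\ge0$ be smooth, supported in $(0,1)$ and of integral one. Multiply (24) by $\varphi(\cdot-t)$ and integrate by parts. This shows that $\int\varphi(s-t)\nabla f(y(s))\,ds\to0$ as $t\to\infty$. The oscillation of $y$ on $[t,t+1]$ tends to zero and $\nabla f$ is Lipschitz, so $\nabla f(y(t))\to0$. By (24), $\int_t^{t+1}(\|w\|+\|\dot w\|)\,ds\to0$. Hence $w\to0$ and $\nabla f(x(t))\to0$.

The total increase of $\|r^i_j\|^2$ is at most $\int_0^\infty\big(2\|r^i_j\|\|v_j\|\,dt+\|w_j\|^2dN_{ji}\big)$, which has finite expectation. Thus $\|r^i_j\|^2$ converges almost surely, and integrability forces the limit to be zero. After the first event of the channel we have $z_{ji}-x_j=r^i_j-w_j$. This completes (a).

*(Step 3) Exponential rate.* Put
$$\beta=2(1-\varepsilon)\mu,\qquad\omega=\frac\varepsilon{2\mu},\qquad\tilde y=y-x^\ast,\qquad F=f(y)-f(x^\ast)\ge\tfrac\mu2\|\tilde y\|^2 .$$
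Since $\mu\le L$, we have $\mu/(\varepsilon\lambda)\le1/16$. In particular, $\beta\le\lambda/8$ and $\omega\lambda\ge1$. Therefore
$$V=\tfrac12\|\tilde y\|^2+\langle\tilde y,w\rangle+\omega\big(F+\tfrac12\langle v,w\rangle\big)\ge\tfrac12\|x-x^\ast\|^2 .$$
By (24), the first two terms of $V$ have derivative $\langle v,w\rangle+\langle\tilde y,\xi-\nabla f(y)\rangle$. Strong convexity gives $\langle\tilde y,\nabla f(y)\rangle\ge F+\frac\mu2\|\tilde y\|^2$. Together with (25) and $\beta\omega\le\varepsilon$, this yields
$$\dot V+\beta V\le-\tfrac{\varepsilon\mu}2\|\tilde y\|^2+\langle\tilde y,\xi+\beta w\rangle+\tfrac32\langle v,w\rangle+\omega\big(\|\xi\|^2-\tfrac34\|v\|^2\big).$$
By Young's inequality and $\|w\|\le\|v\|/\lambda$,
$$\dot V+\beta V\le\omega\Big(\frac3{\varepsilon^2}\|\xi\|^2-\Big(\frac34-\frac{8\mu^2}{\varepsilon^2\lambda^2}-\frac{3\mu}{\varepsilon\lambda}\Big)\|v\|^2\Big)\le\omega\Big(\frac3{\varepsilon^2}\|\xi\|^2-\frac12\|v\|^2\Big).$$
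Multiply by $e^{\beta t}$, integrate, and apply (8) with $(C_0LK/\lambda)^2\le\varepsilon^2/16$. We obtain $e^{\beta T}\,\mathbb EV(T)\le V(0)+\omega\lambda E_0$, which proves (b). ∎

### Proof of Corollary 1

Projected differential equations with Lipschitz vector fields on closed convex sets have unique absolutely continuous solutions [15]. We apply this between events. Projection does not increase $\|\dot x_i\|$, so $x$ is admissible and Theorem 1 applies.

Equation (24) gains a term $-\zeta$, where $\zeta_j$ lies in the normal cone of $\mathcal X_j$ at $x_j$. Each $y_j$ is an average of past values of $x_j$ and so lies in $\mathcal X_j$. Hence $F\ge\frac\mu2\|\tilde y\|^2$ still holds. The additional term in $\dot V$ is
$$-\langle x-x^\ast,\zeta\rangle-\sum_j(\omega\lambda_j-1)\langle x_j-y_j,\zeta_j\rangle\le0 .$$
The rest of Step 3 above is unchanged. ∎

### Proof of Proposition 1

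*(a)* We use a loop-gain computation of the kind in [7]. Let
$$W=\int_0^\infty\mathbb E\|w\|^2dt,\qquad S=\sum_i\sum_{j\ne i}\int_0^\infty\mathbb E(g^i_j)^2dt .$$
We have $W>0$ because $\dot w(0)=-Qx(0)\ne0$. Suppose that $W<\infty$.

By (12), $\frac d{dt}\mathbb E(r^i_j)^2=-2\lambda\mathbb E(r^i_j)^2+\lambda\mathbb E(g^i_j)^2$. Hence $\int_0^T\mathbb E(r^i_j)^2dt\le\frac12\int_0^T\mathbb E(g^i_j)^2dt$ for every $T$. Since $w_j=r^i_j+g^i_j$, the triangle inequality gives $S<\infty$ and
$$(n-1)W\le(1+2^{-1/2})^2S\le3S .$$

Let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$, and put $u_i=\sum_{j\ne i}r^i_j$. Then
$$\Pi\dot w=-(1+\lambda)\Pi w-\tfrac12\Pi y-\tfrac12\Pi u,\qquad\dot y=\lambda w,\qquad du=-\lambda u\,dt+dM,$$
where the martingales $M_i=\sum_{j\ne i}\int g^i_j\,d\tilde N_{ji}$ are mutually orthogonal. The transfer function from $\Pi\,dM$ to $\Pi w$ is
$$-\frac s{2(s+\lambda)\big(s^2+(1+\lambda)s+\lambda/2\big)}.$$
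A stable function $s/(s^3+a_2s^2+a_1s+a_0)$ has squared $H_2$ norm $1/(2(a_1a_2-a_0))$. The squared norm here is therefore
$$\frac1{8\lambda(1+\lambda)(2\lambda+3/2)}\ge\frac1{16\lambda(1+\lambda)^2}.$$
The deterministic response to the initial state is orthogonal to the martingale part. The Itô isometry and $\Pi_{ii}=1-1/n$ thus give
$$W\ge\frac{n-1}{16n(1+\lambda)^2}\,S .$$
The two bounds together imply $48n(1+\lambda)^2\ge(n-1)^2$. This contradicts $1+\lambda\le\sqrt n/7-1<(n-1)/(7\sqrt n)$.

Hence $W=\infty$, which is the first claim. The second follows because $w$ is the output of a stable linear filter with input $x$.

*(b)* Start all states and copies at the same nonzero value. Over one period, this value is multiplied by
$$1-\frac{n+1}2\big(1-e^{-1/\lambda}\big)\le1-\frac{n+1}{2(1+\lambda)}<-1 .$$

*(c)* The means of the states and copies solve a linear differential equation. We seek a solution with $\mathbb Ex_i=e^{st}$ on one half and $\mathbb Ex_i=-e^{st}$ on the other. A channel of rate $\lambda'$ then carries $\lambda'/(s+\lambda')$ times the mean of its sender. Such a solution exists if
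$$s+1+\frac{n-2}4\,\frac\lambda{s+\lambda}-\frac n4\,\frac{2\lambda}{s+2\lambda}=0 .$$
At $s=\lambda$ the left-hand side equals $\lambda+\frac34-\frac n{24}<0$, and it tends to infinity as $s\to\infty$. Hence there is a root $s>\lambda$. ∎
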